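# Coordinating Replicas without Messages: Return-Gated Counters in a Cache Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforced counters decide what each router stores, and random walks look for the stored copies. The counters ignore the walks, so copies are placed independently, and a domain may miss a constant fraction of its requests when a coordinated placement would miss almost none. We ask whether the walk itself can supply the coordination. We change one rule: a request increments the counter of its entry router only if its search *ends* at that router. We study a single domain of arbitrary topology, with Poisson requests, an exponential search timer, and searches that are instantaneous on the time scale of the counters. The stationary law is the usual product form times a determinant, delay and custodian load have closed forms, and the spectral gap is unchanged at given rates. Suppose further that requests enter according to a stationary distribution of the walk. Then the miss probability is at most the square root of that of every placement with the same occupancy probabilities. It is also within a factor $1+1/\varepsilon$ of that of every placement whose occupancy probabilities are smaller by a factor $1+\varepsilon$. The first bound is asymptotically sharp, and the factor in the second cannot be reduced below $1/\varepsilon$. Under the same assumptions, we obtain an approximation guarantee for joint search and placement, with $1+\varepsilon$ times the mean buffer at each router.

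## 1. Introduction

A replica is worth little when another one sits next to it. Caches that answer each other's requests should therefore avoid storing the same content. Arranging this usually takes directories or announcements, which random walk search is meant to avoid.

Domingues, de Souza e Silva, Leão, Menasché and Towsley [1] proposed an architecture that uses neither. A request enters a domain at some router and walks at random until it finds the content or a timer expires. Each router keeps a *reinforced counter* for each content. The counter goes up when a request enters at that router, goes down at a constant rate, and determines whether the content is stored. Walks have no effect on counters, so the routers of a domain hold a content independently of one another.

Independence makes the analysis tractable, but it has a cost. A large domain that holds one copy on average, spread evenly over its routers, is empty for a fraction $1/e$ of the time. No search policy can recover those requests.

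In this paper we study the following modification, which we call the *return gate*:

> A request increments the counter at its entry router if and only if its search ends at that router.

A search ends where it began in two cases. Either the entry router holds the content, or the timer expires while the walker is at the entry router. The rule needs no extra messages and no knowledge of the topology. We ask three questions about it.

1. Does the model remain solvable once the counters interact?
2. How far is the resulting placement from the best coordinated one?
3. Can the counters be tuned to approximate the joint search and placement optimum, which [1] poses for a clique and leaves unsolved?

We consider one domain in front of a custodian, with Poisson requests, an exponential timer and fast searches. The walk is any finite continuous-time Markov chain, and need not be reversible. Our contributions are as follows.

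**Exact solution.** We find the stationary law, the occupancy probabilities, the delay, the custodian load and the spectral gap. If all counters have the same load $\rho$, the hit probability equals $\rho$ at every router of every topology (Propositions 4.1, 4.2 and 4.7).

**Comparison with all placements.** Suppose that the entry distribution is stationary for the walk, and let $m$ be the miss probability of the gated counters. Consider any placement, however correlated, that occupies each router at most $\theta\le1$ times as often as they do. Its miss probability is at least

$$(1-\theta)m+\theta m^2 .$$

This is our main result (Proposition 4.5). It is close to tight on cliques for small $m$ and $\theta$ near 1. Independent counters satisfy no comparable bound there (Proposition 4.6).

**Parameter tuning.** Under the same entry condition, we treat many contents with a mean buffer constraint at each router and a fixed custodian delay. One timer serves all contents. Polynomially many local updates, based on exact stationary averages, bring the delay within a factor $2(1+1/\varepsilon)$ of the optimum for buffers smaller by a factor $1+\varepsilon$, up to an arbitrarily small additive term. The optimum ranges over all placements and all rules for stopping the given walk (Propositions 5.2 and 5.3).

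Section 2 reviews earlier work and Section 3 defines the system. Section 4 analyzes one content, and Section 5 treats competing contents. Section 6 gives examples, Section 7 discusses limitations, and Section 8 concludes.

## 2. Background and Related Work

### 2.1 Placement in Cache Networks

Reinforced counters at a single cache are analyzed in [2]. For large cliques, [1] optimizes placement and search separately and recovers the square-root allocation of Cohen and Shenker [3].

On general topologies, the standard guarantees concern the *gain* from caching. Ioannidis and Yeh [4] attain a fraction $1-1/e$ of the optimal gain with a distributed algorithm, for arbitrary demands on fixed paths. Greedy selection of absorbing nodes for a random walk has guarantees of the same kind for the reduction in hitting time [5, 6]. Such a guarantee permits a miss probability of $1/e$ when the optimum is nearly zero. Gated counters retain the factor $1-1/e$ for given occupancies. With stationary entry, they also control the cost that remains.

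Repulsion between replicas has been studied in wireless networks, through hard-core placement [7] and Gibbs sampling [8]. Closest in spirit is the implicit coordination of Leonardi and Neglia [9]. Their update rule reaches locally optimal configurations as its admission probability tends to zero. Our bounds compare with the global optimum and hold at every parameter value.

### 2.2 Determinantal Placements

The law produced by the gate is a known one. It describes the roots of a random spanning forest with killing rates $q+z_v$ (in the notation of Section 4), when a root at $v$ is retained with probability $z_v/(q+z_v)$. Avena and Gaudillière [10], building on Wilson's algorithm [11], showed that forest roots are determinantal. They also showed that, for uniform killing, the mean hitting time of the roots does not depend on the starting point.

Our formula (3) is a version of that computation. For positive definite matrices it is the expectation formula of Mutný, Dereziński and Krause [12]. Birth and death dynamics for determinantal laws are also known [13]. A trade-off of the shape $(1+\varepsilon,\,1+1/\varepsilon)$ occurs in volume sampling for column selection [14], with a different objective and a single cardinality constraint.

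To our knowledge, two things are new here. The first is that a search outcome realizes the determinantal birth rate exactly, so that no router has to compute it. The second is the comparison with all placements under router-by-router occupancy constraints, together with its consequences for tuning.

The appendices use the Bochner method of [15], a positivity criterion of the kind used in [16], the loop expansion of a determinant [17], and online gradient ascent [18].

## 3. System Architecture

### 3.1 Domain and Random Walk Search

A domain is a set $V$ of $N$ routers. A walker $X_t$ moves from $u$ to $v\ne u$ at rate $\gamma_{uv}\ge0$. Define

$$(Lf)(u)=\sum_{v}\gamma_{uv}\,(f(u)-f(v)).$$

Fix one content. Its requests enter at the routers as independent Poisson processes of rates $\lambda_v>0$. The *entry distribution* is the row vector $\nu$ with $\nu_v=\lambda_v/\sum_u\lambda_u$.

Let $S$ be the set of routers that hold the content, and let $\tau_S=\inf\{t\ge0:X_t\in S\}$. Each request carries an independent exponential timer $T$ of rate $q>0$. Its search ends at time $\min(\tau_S,T)$. If $T<\tau_S$, the request is a *miss*, and the custodian serves it after a further delay $\mathcal C$.

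As in the stateless model of [1], searches and downloads are instantaneous on the time scale of the counters. Thus $S$ does not change during a search.

We say that *entry is stationary* if $\nu L=0$. This holds for uniform entry and symmetric rates, which includes the clique of [1]. On an undirected graph, it can be arranged for any $\nu$ by taking edge rates proportional to $\min(1,\nu_v/\nu_u)$. We state this assumption wherever it is used.

### 3.2 Return-Gated Counters

Router $v$ has a counter $n_v\ge0$ and stores the content while $n_v>0$. A positive counter is decremented at exponential rate $\mu_v>\lambda_v$. A request entering at $v$ increments $n_v$ if and only if $X_{\min(\tau_S,T)}=v$.

We allow $\mu_v=\infty$, meaning that $v$ never stores the content. As in [1], we work with storage threshold zero. Section 7 covers other thresholds.

### 3.3 Competing Placements

A *placement* is a random set $O\subseteq V$, independent of the entry router, the walk and the timer of the request under consideration. Its miss probability is

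$$m(O)=P_\nu(T<\tau_O).$$

Poisson arrivals see time averages. This definition therefore covers the steady state of any policy that does not anticipate requests, including adaptive and centralized ones.

The timer rings at rate $q$ throughout a search, so the mean search time is $m(O)/q$. The mean delay is

$$E[D]=(1/q+\mathcal C)\,m(O). \tag{1}$$

Hence the miss probability determines both the delay and the custodian load.

## 4. Analytical Model

We first solve the model and then compare it with other placements. Table 1 collects the notation. We write $M[R]$ for the principal submatrix of $M$ on $R$, with $\det M[\emptyset]=1$. We write $S+v$ and $S-v$ for adding and removing a router.

| Symbol | Description |
|---|---|
| $\rho_v=\lambda_v/\mu_v$ | load of the counter at $v$ |
| $z_v=q\rho_v/(1-\rho_v)$ | weight of $v$, with $Z=\mathrm{diag}(z_v)$ and $z^S=\prod_{v\in S}z_v$ |
| $A=L+qI$ | matrix of the walk with its timer |
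| $\Delta(S)$ | $\det A[V\setminus S]$ |
| $G_S$ | inverse of $A[V\setminus S]$, padded with zeros |
| $G$ | $(A+Z)^{-1}$ |
| $\pi_v$ | probability that $v$ stores the content |
| $m$ | miss probability of the gated counters |

*Table 1: Notation.*

The matrices $A[R]$ and $A+Z$ are strictly diagonally dominant with positive diagonal, so their determinants are positive.

### 4.1 Stationary Distribution

**Proposition 4.1 (Product form).** *The counter process is reversible, with stationary law*

$$P(n)\;\propto\;q^{|S|}\Delta(S)\prod_v\rho_v^{n_v},\qquad S=\{v:n_v>0\}.$$

*The set of replicas has law $P(S)=z^S\Delta(S)/\det(A+Z)$.*

*Proof.* The entry $G_S(u,v)$ is the mean time that a search started at $u$ spends at $v$. For $v\notin S$, the probability that a search from $v$ times out at $v$ is therefore $qG_S(v,v)$. By Cramer's rule,

$$qG_S(v,v)=q\,\frac{\Delta(S+v)}{\Delta(S)} . \tag{2}$$

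So $n_v$ moves from 0 to 1 at rate $\lambda_vq\Delta(S+v)/\Delta(S)$, and from $j\ge1$ to $j+1$ at rate $\lambda_v$. It moves down at rate $\mu_v$. The stated weights are summable and satisfy detailed balance for both kinds of step.

Summing over $n_v\ge1$ for $v\in S$ gives $P(S)\propto z^S\Delta(S)$. The normalization follows from

$$\det(M+Z)=\sum_S z^S\det M[V\setminus S],$$

which holds for every square matrix $M$ by multilinearity. $\square$

### 4.2 Publisher Hit Probability and Average Delay

**Proposition 4.2 (Closed forms).** *In steady state,*

$$E[G_S]=G,\qquad \pi_v=z_vG(v,v). \tag{3}$$

*A request entering at $u$ misses with probability $f(u)$, where $f=qG\mathbf 1$, and so $m=\nu f$. If $\rho_v=\rho$ for all $v$, then $f(u)=1-\rho$ for all $u$.*

*Proof.* Differentiate the last determinant identity with respect to the entry $M(v,u)$ at $M=A$. This gives

$$\det(A+Z)\,G(u,v)=\sum_Sz^S\Delta(S)\,G_S(u,v),$$

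which is the first claim. The second follows from $\pi_v=z_v\,\partial_{z_v}\log\det(A+Z)$.

Given $S$, the miss probability from $u$ is $q(G_S\mathbf 1)(u)$, and averaging over $S$ gives $f(u)$. If $Z=zI$, then $(A+Z)\mathbf 1=(q+z)\mathbf 1$, so $f(u)=q/(q+z)=1-\rho$. $\square$

An ungated counter of load $\rho$ achieves hit probability $\rho$ without any search, at the price of $\rho N$ replicas. The gated system achieves the same hit probability with $z\operatorname{tr}G$ replicas, a number that adjusts to the topology.

Formula (3) has an interpretation that we use repeatedly. Take an *auxiliary walker* that meets no replicas, but carries a second clock that rings at rate $z_v$ while it is at $v$. Let $\zeta$ be the time of the first ring. Then $G(u,v)$ is its mean time at $v$ before $\min(T,\zeta)$ when started at $u$, and

$$f(u)=P_u(T<\zeta),\qquad m=P_\nu(T<\zeta). \tag{4}$$

### 4.3 Comparison with Independent Placement

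**Proposition 4.3 (The gate never hurts at equal occupancy).** *From every entry router, $\tau_S$ is stochastically no larger than under independent placement with the same probabilities $\pi_v$.*

*Proof.* By Proposition 4.1, conditioning on $S\cap R=\emptyset$ amounts to setting $z_u=0$ for $u\in R$. This prolongs the life of the auxiliary walker, so it cannot decrease $G(v,v)$. By (3), $P(v\in S\mid S\cap R=\emptyset)\ge\pi_v$ for $v\notin R$. Adding routers one at a time gives

$$P(S\cap R=\emptyset)\le\prod_{v\in R}(1-\pi_v).$$

Now condition on the unstopped walk, and take $R$ to be the set it visits by time $t$. $\square$

Recall that $1-\prod_{v\in R}(1-\pi_v)\ge(1-1/e)\min(1,\sum_{v\in R}\pi_v)$. The gated hit probability is thus at least $1-1/e$ times that of any placement with the same occupancies, for every entry distribution.

### 4.4 Comparison with All Placements

Define the *value* of router $v$ as the probability that the auxiliary walker visits $v$ and then times out:

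$$y_v=P_\nu(\tau_v\le T<\zeta)=\frac{(\nu G)(v)}{G(v,v)}\,f(v). \tag{5}$$

The second equality uses the strong Markov property at $\tau_v$, which also gives $(\nu G)(v)=P_\nu(\tau_v<\min(T,\zeta))\,G(v,v)$.

The values act as prices. No competitor can lower the miss probability by more than the price of the storage it uses, and the storage used by the counters is cheap.

**Lemma 4.4.**

*(a) Every placement $O$ satisfies $m(O)\ge m-\sum_vP(v\in O)\,y_v$.*

*(b) If entry is stationary, then $\sum_v\pi_vy_v\le m-m^2$.*

*(c) For every $v$, $y_v\le1-\pi_v$.*

*Proof.* (a) Fix the set $O$. If $T<\zeta$, then either $T<\tau_O$, or $\tau_v\le T<\zeta$ for some $v\in O$. By (4) and the union bound, $m\le m(O)+\sum_{v\in O}y_v$. Now average over $O$.

(b) Let $\langle g,h\rangle=\sum_v\nu_vg(v)h(v)$. Since $\nu L=0$,

$$\langle g,Lg\rangle=\tfrac12\sum_{u,v}\nu_u\gamma_{uv}\,(g(u)-g(v))^2\ge0 .$$

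Put $\hat f(v)=q(\nu G)(v)/\nu_v$. We claim that both $g=f$ and $g=\hat f$ satisfy

$$\langle\mathbf 1,g\rangle=m,\qquad\langle g,(A+Z)g\rangle=qm .$$

The first equality holds in both cases because $m=q\nu G\mathbf 1$. For $f$, the second follows from $(A+Z)f=q\mathbf 1$. For $\hat f$, note that $\langle\hat f,(A+Z)h\rangle=q\nu G(A+Z)h=q\langle\mathbf 1,h\rangle$ for every $h$, and take $h=\hat f$.

For both choices of $g$ we have $\langle g,g\rangle\ge\langle\mathbf 1,g\rangle^2=m^2$. Therefore

$$\langle g,Zg\rangle=qm-q\langle g,g\rangle-\langle g,Lg\rangle\le q(m-m^2).$$

By (3), (5) and the Cauchy–Schwarz inequality,

$$\sum_v\pi_vy_v=\frac1q\langle\hat f,Zf\rangle\le\frac1q\sqrt{\langle\hat f,Z\hat f\rangle\langle f,Zf\rangle}\le m-m^2 .$$

(c) Multiplying $(A+Z)\mathbf 1=q\mathbf 1+Z\mathbf 1$ by $G$ gives $1=f(v)+\sum_uG(v,u)z_u\ge f(v)+\pi_v$. Also $y_v\le f(v)$. $\square$

For $0<\theta\le1$, write

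$$\varphi_\theta(m)=(1-\theta)m+\theta m^2 .$$

This function is convex and increasing on $[0,1]$.

**Proposition 4.5 (Main bound).** *Assume stationary entry. For every topology, timer rate and choice of decrement rates, every placement with $P(v\in O)\le\theta\pi_v$ for all $v$ satisfies*

$$m(O)\ge\varphi_\theta(m).$$

*In particular,*

$$m\le\sqrt{m(O)}\ \text{ if }\theta=1,\qquad m\le\Big(1+\frac1\varepsilon\Big)m(O)\ \text{ if }\theta=\frac1{1+\varepsilon}.$$

*Proof.* By Lemma 4.4(a) and (b), $m(O)\ge m-\theta\sum_v\pi_vy_v\ge m-\theta(m-m^2)$. $\square$

By (1), the factor $1+1/\varepsilon$ also applies to the delay. The counters can approximate any occupancy vector in $[0,1]^V$ arbitrarily well, as shown in Appendix B.

**Proposition 4.6 (Sharpness, and failure of independent counters).** *Fix $0<\theta\le1$ and $0<m<1$, and put $h=\theta(1-m)$. There are cliques with uniform entry and $N\to\infty$ on which:*

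*(a) the gated counters have miss probability $m$;*

*(b) some placement with $P(v\in O)\le\theta\pi_v$ has $m(O)\to\varphi_\theta(m)/(h+m-hm)$;*

*(c) independent counters with occupancies $\pi_v$ have miss probability at least $e^{-1/\theta}-o(1)$.*

*Proof.* Take $\gamma_{uv}=1/N$, $\rho_v=1-m$ and $q=a/N$, where $a=m(1-h)/h$. Proposition 4.2 gives (a).

The eigenvalues of $L$ are 0 and 1, the latter with multiplicity $N-1$. Also $z=q(1-m)/m$. By (3),

$$N\pi_v=\frac z{q+z}+\frac{(N-1)z}{1+q+z}\longrightarrow(1-m)\Big(1+\frac am\Big), \tag{6}$$

and this limit equals $1/\theta$.

Let $O$ be one uniformly chosen router with probability $\min(1,\theta N\pi_v)$, which tends to 1, and let it be empty otherwise. From any other router, the walker reaches the chosen one at rate $1/N$. Hence $m(O)\to a/(1+a)$. Since $\varphi_\theta(m)=m(1-h)$, this is (b).

Independent counters leave the domain empty with probability $(1-\pi_v)^N\to e^{-1/\theta}$, which gives (c). $\square$

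Now let $m\to0$. For $\theta=1$, the limit in (b) is asymptotic to $m^2$, so the square-root bound is sharp, including its constant. For $\theta=1/(1+\varepsilon)$, it is asymptotic to $\varepsilon m$, so the best possible factor lies between $1/\varepsilon$ and $1+1/\varepsilon$. By (c), no fixed multiple of the occupancies gives independent counters a bounded factor.

### 4.5 Relaxation Time

One might fear that interacting counters get trapped in bad configurations on poorly connected domains. In fact the topology has no effect on the spectral gap.

**Proposition 4.7 (Spectral gap).** *If all $\mu_v$ are finite, the spectral gap of the counter process equals*

$$\min_v\big(\sqrt{\mu_v}-\sqrt{\lambda_v}\big)^2$$

*for every walk and every $q>0$.*

This is also the gap of ungated counters with the same rates. The proof is in Appendix A.

## 5. Parameter Tuning

Throughout this section entry is stationary. There are $C$ contents, and content $c$ is requested at router $v$ at rate $\lambda_c\nu_v>0$. Let $w_c=\lambda_c/\sum_{c'}\lambda_{c'}$. The quantities of Section 4 now carry an index $c$.

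A *tuning* is a choice of all the weights $z_{c,v}$, or equivalently of the decrement rates. Its overall miss probability is $\bar m=\sum_cw_cm_c$. Following [1], we constrain the mean occupancy of each router:

$$\sum_c\pi_{c,v}\le B_v,\qquad\text{where }1\le B_v<C. \tag{7}$$

Let $m^*(B)$ be the minimum of $\sum_cw_cm(O_c)$ over placements with $\sum_cP(v\in O_c)\le B_v$ for all $v$. Call a tuning *$\delta$-efficient* if it satisfies (7) and

$$\varphi_\theta(\bar m)\le m^*(\theta B)+\delta\qquad\text{for all }0<\theta\le1. \tag{8}$$

### 5.1 Placement Given the Search Timer

Call a tuning *balanced* if, at every router $v$, constraint (7) is tight and every content with $z_{c,v}>0$ maximizes $w_cy_{c,v}$ over $c$.

A router can check this condition by itself. By Proposition 4.2, each factor in (5) is an average that $v$ observes in the running system:

- $(\nu G)(v)$ is the mean time that walkers spend at $v$ per request;
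- $f(v)$ is the fraction of its own requests that go to the custodian;
- $qG(v,v)$ is the fraction of its own requests that time out at $v$.

**Proposition 5.1 (Local balance suffices).** *Every balanced tuning is 0-efficient.*

*Proof.* Let $p_v=\max_cw_cy_{c,v}$, and let the placements $O_c$ respect the buffers $\theta B$. Then

$$\sum_{c,v}w_cP(v\in O_c)\,y_{c,v}\le\theta\sum_vp_vB_v=\theta\sum_{c,v}w_c\pi_{c,v}y_{c,v}\le\theta\sum_cw_c(m_c-m_c^2).$$

The equality uses balance, and the last step is Lemma 4.4(b). By Lemma 4.4(a) and Jensen's inequality,

$$\sum_cw_cm(O_c)\ge\sum_cw_c\varphi_\theta(m_c)\ge\varphi_\theta(\bar m).\qquad\square$$

Exact balance is not needed. It is enough to be nearly balanced on average over a sequence of tunings, and the routers can achieve this by gradient steps.

**Proposition 5.2 (Finding a tuning).** *Let $0<\delta\le1$ and $\gamma=\max_u\sum_v\gamma_{uv}$. There is a sequence of updates, of length polynomial in $N$, $C$, $1/\delta$ and $\log(2+2\gamma/q)$, that produces a $\delta$-efficient tuning. In each update, router $v$ adjusts its own weights using only the stationary values of its own $\pi_{c,v}$ and $w_cy_{c,v}$. The output is selected among the candidates by comparing their custodian loads.*

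The procedure and its proof are in Appendix B. When it is run offline, each update takes one matrix inversion per content.

### 5.2 Joint Placement and Search

Any rule for stopping the walk either finds the content at time $\tau_O$ or pays at least $\mathcal C$. So every joint policy with buffers $B$ has mean delay at least

$$D^*(B)=\min\sum_cw_c\,E_\nu[\min(\tau_{O_c},\mathcal C)],$$

where the minimum is over the same placements as in $m^*(B)$. This covers the content-dependent deterministic timers of [1], and even rules that know $\tau_O$ in advance.

**Proposition 5.3 (Joint guarantee).** *Assume stationary entry, and use $q=1/\mathcal C$ for all contents. Every $\delta$-efficient tuning satisfies, for all $\varepsilon>0$ simultaneously,*

$$E[D]\le2\Big(1+\frac1\varepsilon\Big)\left(D^*\Big(\frac B{1+\varepsilon}\Big)+\delta\,\mathcal C\right).$$

*Proof.* By (1), $E[D]=2\mathcal C\bar m$. For any placement,

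$$m(O)=E\big[1-e^{-\tau_O/\mathcal C}\big]\le E[\min(\tau_O,\mathcal C)]/\mathcal C ,$$

so $m^*\le D^*/\mathcal C$. Apply (8) with $\theta=1/(1+\varepsilon)$, and use $\varphi_\theta(\bar m)\ge\bar m\,\varepsilon/(1+\varepsilon)$. $\square$

For example, a balanced tuning is within a factor 4 of every joint policy that uses the same walk and half the storage at each router.

### 5.3 Special Case: Symmetric Domains

Suppose that the rates are invariant under a transitive group of permutations of $V$, that $\nu$ is uniform, and that $B_v=B$. Let $g(s)=(sI+L)^{-1}(v,v)$, which does not depend on $v$. Take $z_{c,v}=s_c-q$ at all routers. Then (3) and (5) give

$$\pi_c=(s_c-q)\,g(s_c),\qquad m_c=\frac q{s_c},\qquad y_{c,v}=\frac q{Ns_c^2\,g(s_c)} .$$

Since $E_\nu[e^{-s\tau_v}]=1/(Nsg(s))$, the function $\Gamma(s)=s^2g(s)$ increases strictly from 0 to $\infty$. Set

$$s_c=\max\{q,\ \Gamma^{-1}(\beta\lambda_c)\}. \tag{9}$$

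As $\beta$ grows from 0 to $\infty$, the sum $\sum_c\pi_c$ moves continuously from 0 to $C$. Choose $\beta$ so that it equals $B$. The resulting tuning is balanced, so Proposition 5.3 applies with $\delta=0$ when $q=1/\mathcal C$.

Rule (9) never stores contents below a popularity cutoff. Its shape above the cutoff depends on the topology. Let the total hop rate be $\gamma$, let $N\to\infty$, and consider the range $q\ll s_c\ll\gamma$.

- On a clique, $g(s)\to1/(s+\gamma)$, and $\pi_c$ is asymptotically proportional to $\lambda_c^{1/2}$. This is the allocation of [1, 3].
- On a ring, $g(s)\to(s^2+2\gamma s)^{-1/2}$, and $\pi_c$ is asymptotically proportional to $\lambda_c^{1/3}$.

## 6. Evaluation

We illustrate the results on two topologies. All values come from closed forms.

### 6.1 Clique

Take the clique of Proposition 4.6 with $q=a/N$, an integer mean number $k$ of replicas, and $N\to\infty$. With $j$ replicas present, the miss probability is $a/(a+j)$. By convexity, the best placement always holds exactly $k$. Identical independent counters hold a Poisson number. By (6), the gated miss probability solves $(1-m)(m+a)=km$.

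| $k$ | Independent | Gated | Best possible |
|---|---|---|---|
| 1 | 0.3727 | 0.0951 | 0.0099 |
| 2 | 0.1403 | 0.0098 | 0.0050 |
| 3 | 0.0539 | 0.0050 | 0.0033 |
| 5 | 0.0093 | 0.0025 | 0.0020 |

*Table 2: Miss probabilities for a long timer, $a=0.01$.*

With two replicas on average, the gate divides the custodian load by about 14.

### 6.2 Ring

Take a ring with total hop rate $\gamma$ and occupancy $\pi$ at each router, where $1/\pi\ge2$ is an integer. Let $N\to\infty$ and then $q\to0$. A walker at distances $i$ and $j$ from the nearest replicas on its two sides needs mean time $ij/\gamma$. Averaging this, and using Section 5.3 for the gated case, gives the mean search times

$$\frac{1-\pi}{\gamma\pi^2}\ \text{(independent)},\qquad\frac{1-\pi^2}{2\gamma\pi^2}\ \text{(gated)},\qquad\frac{1-\pi^2}{6\gamma\pi^2}\ \text{(evenly spaced)}.$$

For sparse contents the gate halves the search time, so it also helps when the domain is never empty.

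## 7. Discussion

### 7.1 Extensions

With a storage threshold $K>0$, it suffices to gate the step from $K$ to $K+1$. The detailed balance argument is unchanged, and Propositions 4.1–4.3 and 4.5 hold with $S=\{v:n_v>K\}$ and

$$z_v=\frac{q\rho_v^{K+1}}{1-\rho_v^{K+1}}.$$

The hit probability under equal loads becomes $\rho^{K+1}$.

### 7.2 Threats to Validity

**Stationary entry.** Proposition 4.5 fails without this assumption. Consider a one-way line in which almost all requests enter at the first router. The matrix $A$ is triangular, so the gated counters are independent. With a bounded mean number of replicas spread evenly, the line is empty with probability bounded away from zero. Under a long timer, one uniformly placed replica serves almost every request.

**Speed of adaptation.** Proposition 4.7 compares systems with equal rates, whereas Proposition 4.3 compares systems with equal occupancies. To reach a given occupancy, a gated counter needs a higher load, and so it adapts more slowly. With equal loads $\rho=1-m$ and small $m$, the gap is about $\min_v\lambda_vm^2/4$.

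**Scope.** We treat one tier, fast searches, a fixed custodian delay and constraints on mean occupancy. Competitors must use the same walk, and so cannot steer requests toward known replicas. Proposition 5.2 assumes exact stationary averages, and we have not analyzed measurement noise. The miss stream is in general not Poisson, so the product form does not carry over directly to higher tiers.

## 8. Conclusion

Reinforced counters can be coordinated by the searches they already serve. Crediting a request only when its search ends at its entry router keeps the single-domain model exactly solvable on every topology. With stationary entry, it also bounds the miss probability in terms of that of the best coordinated placement with given occupancies, which independent counters cannot do. The same inequality turns a condition that each router can check alone into a guarantee for joint search and placement. Extending these results across tiers remains open.

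## Appendix A. Proof of Proposition 4.7

We first prove a variance bound for the set $S$ and then extend it to the counters.

**Step 1: the matrix with entries $G_S(u,v)G_S(v,u)$ is positive semidefinite.** Write $A[V\setminus S]=\Lambda-R$, where $\Lambda$ is its diagonal. Then $R\ge0$, and the row sums of $\Lambda^{-1}R$ are below 1. For vectors $t$ near 0,

$$-\log\det(\Lambda+\operatorname{diag}t-R)=-\sum_v\log(\Lambda_{vv}+t_v)+\sum_{k\ge1}\frac1k\operatorname{tr}\big[\big((\Lambda+\operatorname{diag}t)^{-1}R\big)^k\big].$$

Each trace is a nonnegative combination of products $\prod_v(\Lambda_{vv}+t_v)^{-j_v}$ with $j_v\ge0$. These products are log-convex and hence convex. So the left side is convex in $t$. Its Hessian at 0 is the stated matrix restricted to $V\setminus S$, and all other entries are zero.

**Step 2: every function $\psi$ of $S$ satisfies**

$$\operatorname{Var}\psi\le E\sum_{v\in S}\big(\psi(S)-\psi(S-v)\big)^2. \tag{10}$$

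Let $r_v(S)=z_vG_S(v,v)$. By (2), this is $P(S+v)/P(S)$ for $v\notin S$, and it is zero for $v\in S$. Hence, for any function $H$,

$$E\sum_{v\in S}H(v,S-v)=E\sum_vr_v(S)\,H(v,S). \tag{11}$$

Define

$$d_v(S)=\psi(S+v)-\psi(S),\qquad d_{uv}(S)=d_v(S+u)-d_v(S),\qquad r_{uv}(S)=r_u(S)\,r_v(S+u).$$

Both $d_{uv}$ and $r_{uv}$ are symmetric in $u$ and $v$.

Consider the chain on sets with birth rates $r_v$ and death rates 1. It is irreducible and reversible for $P$. Its generator is $\mathcal L\psi=U-W$, where $U=\sum_vr_vd_v$ and $W=\sum_{v\in S}d_v(S-v)$. Its Dirichlet form $\mathcal D=E\sum_vr_vd_v^2$ is the right side of (10). Applying (11) once for $E[UW]$ and twice for $E[W^2]$ gives

$$\begin{aligned}
E[U^2]&=E\sum_{u,v}r_ur_v\,d_ud_v,\\
E[UW]&=E\sum_{u,v}r_{uv}\,d_u(d_v+d_{uv}),\\
E[W^2]&=\mathcal D+E\sum_{u,v}r_{uv}\,(d_u+d_{uv})(d_v+d_{uv}).
\end{aligned}$$

By symmetry in $u$ and $v$, these combine to

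$$E[(\mathcal L\psi)^2]=\mathcal D+E\sum_{u,v}r_{uv}d_{uv}^2+E\sum_{u,v}(r_ur_v-r_{uv})\,d_ud_v .$$

For $u\notin S$, splitting the walk at its first visit to $u$ gives

$$G_S(v,v)=G_{S+u}(v,v)+\frac{G_S(v,u)\,G_S(u,v)}{G_S(u,u)} .$$

Thus $r_ur_v-r_{uv}=z_uz_vG_S(u,v)G_S(v,u)$, and both sides vanish if $u\in S$. By Step 1, $E[(\mathcal L\psi)^2]\ge\mathcal D$.

Applied to an eigenfunction of $-\mathcal L$ with eigenvalue $\ell>0$, this reads $\ell^2\ge\ell$. So $\ell\ge1$, which proves (10).

**Step 3: lower bound on the gap.** The Dirichlet form of the counter process is

$$\mathcal E(F)=\sum_v\mu_v\,E\big[\mathbf 1_{n_v>0}\,(F(n)-F(n-e_v))^2\big],$$

where $e_v$ is the unit vector at $v$. Given $S$, the counters $n_v$ with $v\in S$ are independent and geometric on $\{1,2,\dots\}$, with ratios $\rho_v$. Let $E_v$ denote averaging over $n_v$ under this law, and let $n^v$ be $n$ with its $v$-th entry set to zero.

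For square integrable $F$, put $\psi(S)=E[F\mid S]$. The Efron–Stein inequality gives

$$\operatorname{Var}(F\mid S)\le\sum_{v\in S}E\big[(F-E_vF)^2\mid S\big].$$

Given $S\ni v$, the vector $n^v$ has the law of the counters given $S-v$. So Jensen's inequality gives

$$\big(\psi(S)-\psi(S-v)\big)^2\le E\big[(E_vF-F(n^v))^2\mid S\big].$$

The terms $F-E_vF$ and $E_vF-F(n^v)$ are orthogonal under $E_v$. Combining the two bounds with (10), we obtain

$$\operatorname{Var}F\le\sum_vE\big[\mathbf 1_{n_v>0}\,(F(n)-F(n^v))^2\big].$$

For any sequence $(a_k)$ and $0<\rho<1$,

$$\rho^{k/2}(a_k-a_0)=\sum_{j=1}^k\rho^{(k-j)/2}\,\rho^{j/2}(a_j-a_{j-1}).$$

Young's convolution inequality then yields

$$\sum_{k\ge1}\rho^k(a_k-a_0)^2\le(1-\sqrt\rho)^{-2}\sum_{k\ge1}\rho^k(a_k-a_{k-1})^2 .$$

Apply this in each coordinate, with the others fixed. Since $\mu_v(1-\sqrt{\rho_v})^2=(\sqrt{\mu_v}-\sqrt{\lambda_v})^2$, we get

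$$\mathcal E(F)\ge\min_v\big(\sqrt{\mu_v}-\sqrt{\lambda_v}\big)^2\operatorname{Var}F .$$

**Step 4: upper bound on the gap.** Fix $v$. For $j\ge1$ we have $P(n_v=j)=\alpha\rho_v^j$ with some $\alpha>0$. Take $F=\rho_v^{-n_v/2}\mathbf 1_{1\le n_v\le k}$. Then

$$\operatorname{Var}F=\alpha k+O(1),\qquad\mathcal E(F)=\alpha k\,\mu_v(1-\sqrt{\rho_v})^2+O(1).$$

Letting $k\to\infty$ shows that the gap is at most $(\sqrt{\mu_v}-\sqrt{\lambda_v})^2$. $\square$

## Appendix B. Proof of Proposition 5.2

The procedure has two loops. The inner loop matches occupancies to targets, and the outer loop moves the targets. Set

$$\eta=\frac{\delta}{4NC},\qquad J=\Big\lceil\Big(\frac{2NC}{\delta}\Big)^2\Big\rceil,\qquad\sigma=\frac C{\sqrt J}.$$

**Inner loop.** Fix a content and a target $\xi\in[0,1]^V$. Write $z_v=qe^{\omega_v}$. Starting from $\omega=0$, all routers repeat the update

$$\omega_v\leftarrow\omega_v+(\xi_v-\pi_v)/N .$$

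This is gradient descent with step $1/N$ on

$$\Psi(\omega)=\log\sum_S\frac{q^{|S|}\Delta(S)}{\Delta(\emptyset)}\,e^{\sum_{v\in S}\omega_v}-\sum_v\xi_v\omega_v .$$

Indeed, $\nabla\Psi=\pi-\xi$. The Hessian is the covariance matrix of the indicators $\mathbf 1_{v\in S}$, so its eigenvalues lie in $[0,N]$. Each step therefore lowers $\Psi$ by at least $\|\nabla\Psi\|_2^2/(2N)$. It also multiplies the gradient by $I-\bar H/N$, where $\bar H$ is an average of Hessians, so $\|\nabla\Psi\|_2$ never increases.

By (2), $q^{|S|}\Delta(S)/\Delta(\emptyset)$ is a product of $|S|$ probabilities. Each is at least $q/(q+\gamma)$, because the timer may ring before the first hop. Hence $\Psi(0)\le N\log2$. Keeping only the term $S=\{v:\omega_v>0\}$ shows that $\Psi\ge-N\log(1+\gamma/q)$.

After $\lceil2N^2(C/\eta)^2\log(2+2\gamma/q)\rceil$ steps, we therefore have $|\pi_v-\xi_v|\le\eta/C$ for all $v$.

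**Outer loop.** Router $v$ keeps a vector $x_v$ in

$$\mathcal X_v=\Big\{x\in\mathbb R_+^C:\sum_cx_c\le B_v\Big\},$$

starting from $x_v^1=0$. Round $k=1,\dots,J$ has two steps.

1. Run the inner loop for each content, with targets $\xi_{c,v}=(1-\eta)\min(1,x^k_{c,v})$. This gives the $k$-th candidate tuning.
2. Let $Y_v^k=(w_cy^k_{c,v})_c$, and let $x_v^{k+1}$ be the Euclidean projection of $x_v^k+\sigma Y_v^k$ onto $\mathcal X_v$.

The output is the candidate with the smallest $\bar m$.

**Feasibility.** Every candidate has $\sum_c\pi_{c,v}\le(1-\eta)B_v+\eta\le B_v$, since $B_v\ge1$.

**Efficiency.** Every candidate also has $\pi_{c,v}\ge\min(1,x_{c,v})-2\eta$. If $x_{c,v}\le1$, then $x_{c,v}y_{c,v}\le\pi_{c,v}y_{c,v}+2\eta$. If $x_{c,v}>1$, then $y_{c,v}\le2\eta$ by Lemma 4.4(c), so $x_{c,v}y_{c,v}\le2C\eta$. Summing and using Lemma 4.4(b) gives

$$\sum_vY_v^k\cdot x_v^k\le\sum_cw_c\big(m_c^k-(m_c^k)^2\big)+\frac\delta2 . \tag{12}$$

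Let the placements $O_c$ attain $m^*(\theta B)$, and put $x^*_{c,v}=P(v\in O_c)/\theta$. Then $x_v^*\in\mathcal X_v$ and $\|x_v^*\|_2\le C$. Projection does not increase distances, and $\|Y_v^k\|_2\le1$. Hence

$$\|x_v^{k+1}-x_v^*\|_2^2\le\|x_v^k-x_v^*\|_2^2-2\sigma\,Y_v^k\cdot(x_v^*-x_v^k)+\sigma^2 .$$

Summing over $k$ and $v$ gives

$$\frac1J\sum_{k,v}Y_v^k\cdot(x_v^*-x_v^k)\le\frac{NC}{\sqrt J}\le\frac\delta2 . \tag{13}$$

Lemma 4.4(a) says that $m^*(\theta B)\ge\bar m^k-\theta\sum_vY_v^k\cdot x_v^*$ for every $k$. Averaging over $k$, and using (12), (13) and Jensen's inequality, we obtain

$$m^*(\theta B)+\delta\ge\frac1J\sum_{k,c}w_c\,\varphi_\theta(m_c^k)\ge\varphi_\theta\Big(\min_k\bar m^k\Big).$$

The procedure does not depend on $\theta$, so (8) holds for all $\theta$ at once. $\square$
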